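# DISTRIBUTION-FREE AVERAGES AND THE WORST CASE OF THE TWO-PHASE SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the random linear program

$$P:\quad \text{Max } cx \quad \text{subject to } Ax\le b$$

of Adler and Berenguer. Its coefficients are independent, continuous and symmetric about zero, and need not be identically distributed.

We reduce the worst case of the Simplex method to its average case in this model. For every nondegenerate program with a finite optimum and a given starting vertex, we construct a distribution of polynomial dimensions on which Phase I reproduces the improving paths of that program with high probability. The Phase I in question has one artificial variable and enters the free variables first, in order. The random programs on which it is slow are infeasible. A distribution-free polynomial bound for this method, under any pivot rule, would therefore imply the polynomial monotone Hirsch conjecture.

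We also treat Phase II. For centered Gaussian coefficients with suitable unequal variances, $d$ variables and $n\ge(2+\varepsilon)d$ constraints, the rules of Dantzig and Bland need exponentially many pivots from almost every vertex of almost every solvable instance.

## INTRODUCTION

The Simplex method is fast in practice, although each of its classical pivot rules can be made exponentially slow. A probabilistic explanation of this fact is convincing only if it does not hinge on a particular distribution. For this reason Adler and Berenguer [2] assumed nothing about the coefficients except independence, symmetry and continuity. They showed that these assumptions determine the probability of feasibility and the expected number of faces. The question they ranked highest among those left open was whether the approach extends to the efficiency of the Simplex method.

For parametric variants it does. Haimovich [10] and Adler [1] bounded the expected length of a parametric path. Adler and Megiddo [4], Todd [16], and Adler, Karp and Shamir [3] obtained a quadratic bound for a complete method with a special lexicographic start. These proofs do not apply to the ordinary two-phase method or to the ordinary pivot rules. The worst-case examples for those rules [5], [6], [9], [11], [13] do not settle the matter either, because random signs destroy them. The closest published observation that we know of, by Bach, Black, Huiberts and Kafer [7], is that the Klee–Minty cube survives small perturbations of its nonzero entries. Such perturbations keep all signs.

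In Section 2 we prove our main result, Theorem 2.3.1. For the Phase I described in Section 1, any nondegenerate program with a finite optimum can be hidden inside a random program satisfying the assumptions of [2], in such a way that no pivot rule can avoid solving it. The theorem treats all rules at once, including randomized rules and rules with memory. For this method, a distribution-free analysis of the average case would thus contain an analysis of the worst case.

The hard instances of that theorem are infeasible, so we add two results on feasible programs.

The first, Proposition 2.4.1, requires independence and symmetry only of whole rows. It concerns any Phase I that starts from the first $d$ rows and never violates a satisfied constraint. A polynomial bound for such a method, given feasibility, would imply the polynomial Hirsch conjecture.

The second, in Section 3, returns to the exact assumptions of [2]. We exhibit a Gaussian distribution whose typical feasibility set has the recursive structure of a Klee–Minty cube. On it, Phase II with Dantzig's or Bland's rule is exponential on average after every Phase I that ignores the objective.

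## NOTATION AND DEFINITIONS

The matrix $A$ is $n\times d$ with $n>d$, and $X=\{x\mid Ax\le b\}$. We write $\mathbf 1$ for a vector of ones, and $L(n,d)=\sum_{i\le d}\binom ni$.

A nondegenerate vertex is identified with its *basis*, the set of rows tight at it. *Releasing* a row of the basis means following the edge on which the other rows of the basis stay tight. The *reduced cost* of the row is the gain in the objective per unit of its slack. The row and the edge are *improving* if this gain is positive.

A *pivot rule* chooses an improving row.

- *Dantzig's rule* takes the largest reduced cost.
- *Greatest improvement* takes the largest total gain.
- *Steepest edge* takes the largest gain per unit of Euclidean length.
- A *combinatorial rule* uses only random bits, the sets of improving rows met so far, the rows exchanged so far, and the relative order of these rows. Examples are Bland's least index rule, the random edge rule, and Zadeh's least entered rule with ties broken by index.

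A *regular program* is a program

$$Q:\quad\text{Max }\gamma\xi\quad\text{subject to }\ \xi\ge0,\ B\xi\le\beta ,$$

with $B$ of size $m\times k$, $m\ge1$ and $\beta>0$, which has three properties: the optimum is finite, every vertex lies on exactly $k$ of the $N=m+k$ constraints, and $\gamma\xi$ is constant on no edge. The constraints may be listed in any order. The starting vertex is $\xi=0$. Every nondegenerate program with a finite optimum and a starting vertex takes this form when the slacks of the starting basis are used as coordinates.

The *pivot graph* of a program consists of the vertices reachable from the start along improving edges, together with these edges.

A proof ends with □. A result quoted without proof ends with ▮.

## 1. THE MODEL AND THE METHOD

### 1.0 Introduction

We recall what is needed from [2] and specify the algorithm.

### 1.1 Admissible Distributions

**Definition:** A distribution of $P$ is *admissible* if the $A_{ij}$, $b_i$ and $c_j$ are independent, are symmetric about zero, and have continuous distribution functions.

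The following is contained in Sections 2.2 and 2.3 of [2].

**Theorem 1.1.1:** Fix the $n$ hyperplanes of $P$ and the pair $\pm c$, in general position. Choose the directions of the inequalities and the sign of $c$ by independent fair coins. Then each of the $L(n,d)$ cells of the arrangement equals $X$ with probability $2^{-n}$. The probabilities that $X$ is nonempty, that $P$ has an optimal solution, and that $X$ is a nonempty polytope are, respectively,

$$2^{-n}L(n,d),\qquad 2^{-n}\binom nd,\qquad 2^{-n}\binom{n-1}d .\qquad ▮$$

### 1.2 The Two-Phase Method

Phase I is the usual auxiliary problem with one artificial variable (see Chvátal [8]):

$$P_1:\quad\text{Min } t\quad\text{subject to } Ax-t\mathbf 1\le b .$$

It begins at $x=0$, $t=\max_i(-b_i)$, where one row is tight, and it stops as soon as $t\le0$.

Since $x$ is free, its components are entered first. For $j=1,\dots,d$, keep the tight rows tight and keep $x_{j+1},\dots,x_d$ at zero. This leaves a line. Move along it, decreasing $t$, until another row becomes tight.

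These $d$ steps lead to the *initial vertex* of $P_1$, where the pivot rule takes over. If $P$ is feasible, Phase II then applies the pivot rule to $P$ from a vertex of $X$.

## 2. EMBEDDING AN ARBITRARY PROGRAM IN PHASE I

### 2.0 Introduction

We first rewrite $Q$ as a system with positive variables and nonnegative rows, each row having at most three nonzero entries. We then generate several copies of each row with random signs. Some copy has all its signs right, and a copy with a wrong sign is slack because the variables are positive. The objective is carried by one further row, whose signs merely select an orthant.

Shortening rows by means of partial sums is a standard device. Here we must also keep every coefficient nonnegative and keep the defining relations tight along every improving path.

### 2.1 A Sparse Nonnegative Form

Fix a regular program $Q$ and a Euclidean norm $\|W\xi\|$ on its space, where $W$ is an invertible $k\times k$ matrix. Put $d=2k(N+1)$, so that $d\le 2N^2$.

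**Lemma 2.1.1:** For every sufficiently small $\eta>0$ there are a linear map $\varphi:\mathbb R^k\to\mathbb R^d$, a vector $h>0$, and $d+m$ *template rows* $rz\le1$, each with $r\ge0$ and at most three nonzero entries, with the following properties.

(i) There are $d$ *defining rows* and $m$ *test rows*. The $j$-th defining row involves $z_j$ and no later variable. The defining rows with $j>k$, called *gates*, are simultaneously tight exactly at the points $z(\xi)=\mathbf 1+\eta\varphi(\xi)$.

(ii) At $z(\xi)$, defining row $j\le k$ has slack $\eta\xi_j$, and test row $i$ has slack $\eta(\beta_i-B_i\xi)/(1+\eta\beta_i)$. Moreover $hz(\xi)=\text{const}+\eta\gamma\xi$, and $k$ of the coordinates of $\varphi(\xi)$ form the vector $W\xi$.

(iii) If $\xi$ is a vertex of $Q$, then $z(\xi)\in[\frac12,\frac32]^d$. Exactly $d$ template rows are tight there, they are linearly independent, and releasing a gate decreases $hz$.

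**Proof:** Put $\varphi_j=-\xi_j$ for $j\le k$. Each later coordinate will have the form

$$\varphi_j=-\sum_{l<j}\mu_{jl}\varphi_l,$$

with $\mu_{jl}\ge0$ and at most two nonzero terms.

First form $-\varphi_j=\xi_j$ for $j\le k$, so that both signs of each $\xi_j$ are available. Next let $f$ be one of the $N$ rows of $B$ and $W$, with partial sums $p_l=f_1\xi_1+\dots+f_l\xi_l$. We form $p_l$ and then $-p_l$, for $l=1,\dots,k$, using

$$p_l=-(-p_{l-1})-|f_l|\,(-\operatorname{sgn}(f_l)\,\xi_l).$$

This uses $2k+2kN=d$ coordinates in all. Let $o(i)$ be the coordinate that computes $B_i\xi$.

The template rows are the following inequalities, each divided by its right-hand side:

$$z_j\le1\ \ (j\le k),\qquad z_j+\sum_l\mu_{jl}z_l\le1+\sum_l\mu_{jl}\ \ (j>k),\qquad z_{o(i)}\le1+\eta\beta_i .$$

Define $h$ by

$$hz=M\sum_{j>k}\Big(z_j+\sum_l\mu_{jl}z_l\Big)-\sum_{j\le k}\gamma_jz_j .$$

Statements (i) and (ii) follow by substitution. Every variable occurs in some gate with coefficient one, so $h>0$ for large $M$.

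Since $Q$ has finitely many vertices, the bounds in (iii) hold for small $\eta$. At a vertex, the tight rows are the gates and the $k$ rows that correspond to its basis, and these are independent. Expand $h$ in their normals. The coefficient of a gate is a positive multiple of $M$ plus a term independent of $M$. For large $M$ it is positive at every vertex, which proves (iii). □

### 2.2 Copies with Random Signs

Let $0<\varepsilon\le\frac12$ and $K=\lceil 8\ln((d+m+1)/\varepsilon)\rceil$, and let $\delta,\kappa>0$ be small. We specify the absolute values of the coefficients of $n=K(d+m+1)$ rows. For $l=1,\dots,K$:

- Copy $l$ of the template row $r$ has left-hand coefficients $r/(1+l\delta)$ and right-hand side $0$.
- *Objective row* $l$ has left-hand coefficients $\kappa h$ and right-hand side $l$.

Every coefficient receives an independent fair sign. The copies of a row are listed consecutively, and the groups that represent constraints of $Q$ are listed in the order of $Q$. We call the result the *ideal program*. Its coefficients will be made continuous in Section 2.3.

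Suppose that some objective row has a negative right-hand side, and let $\ell$ be the largest index of such a row. Replacing a variable by its negative does not affect the method. We may therefore assume that this row of $P_1$ reads

$$t\ge \ell-\kappa hx .\tag{1}$$

The signs of the template copies are still independent and fair.

Call the sign pattern *good* if $\ell$ exists and every template row has a copy with no negative entry. This fails with probability at most $2^{-K}+(d+m)(7/8)^K\le\varepsilon$. In a good pattern, let $l(r)$ be the first such copy of $r$. These copies and row (1) are called *active*.

On the hyperplane where (1) is tight, and for $t>0$, we use the projective coordinates $z=x/t$. Then

$$t=\frac{\ell}{1+\kappa hz},\tag{2}$$

and the active copy of $r$ reads $rz\le1+l(r)\delta$. Decreasing $t$ is thus the same as increasing $hz$.

For a feasible basis $U$ of $Q$, let $z_U$ be the point at which the active copies of the gates and of the rows of $U$ are tight. As $\delta\to0$, it tends to the corresponding point of Lemma 2.1.1(iii). For small $\delta$, therefore, $z_U\in[\frac14,2]^d$, and the other active copies are slack at $z_U$. Put

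$$\Omega=\{z\mid 0\le z\le z'\text{ for some }z'\text{ in the convex hull of the points }z_U\}.$$

**Lemma 2.2.1:** If $\delta$ and $\kappa$ are small enough, then for every good pattern all inactive rows are strictly slack on $\Omega$.

**Proof:** Let $0\le z\le z'$ as in the definition of $\Omega$. Consider copy $l$ of $r$, which reads $\tilde rz\le1+l\delta$ with $|\tilde r_j|=r_j$.

If $l>l(r)$, then $\tilde rz\le rz'\le1+l(r)\delta<1+l\delta$.

If $l<l(r)$, then some $\tilde r_j$ is negative, and for small $\delta$

$$\tilde rz\le rz'-r_jz'_j\le1+K\delta-r_j/4<1 .$$

An inactive objective row has right-hand side at least $-\ell+1$. Its left-hand side in $P_1$ is at most $\kappa hx-t=-\ell+2\kappa hx$. Since $hx=t\,hz\le2K\,h\mathbf 1$, this row is slack for small $\kappa$. □

Let $z^0$ be the point $z_U$ that corresponds to the starting vertex of $Q$.

**Lemma 2.2.2:** For a good pattern, the initial vertex of $P_1$ is $z^0$.

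**Proof:** The method begins at $x=0$, $t=\ell$, with only (1) tight. We claim that after step $j$ it is at $(z^0_1,\dots,z^0_j,0,\dots,0)$, and that the tight rows are (1) and the active copies of the first $j$ defining rows.

Assume this for $j-1$. The defining rows form a triangular system, so only $z_j$ varies in step $j$. It increases, by (2) and $h_j>0$. While $z_j\le z_j^0$ we have $0\le z\le z^0$. In this range:

- The inactive rows are slack by Lemma 2.2.1.
- The active test rows are slack, because they are slack at $z^0$.
- The active defining row of a later variable $z_{j'}$ is slack, because it holds at $z^0$ and $z_{j'}=0<z^0_{j'}$.

Hence the step ends exactly at $z_j=z^0_j$, where the $j$-th active defining row becomes tight. □

### 2.3 The Reduction

We now come to the main theorem.

**Theorem 2.3.1:** Let $Q$ be a regular program with $N$ constraints, equipped with a Euclidean norm, and let $0<\varepsilon\le\frac12$. There is an admissible distribution with

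$$d\le2N^2,\qquad n=O\big(N^2\log(N/\varepsilon)\big),$$

for which the following hold with probability at least $1-\varepsilon$.

(i) There are a set $J$ of rows and an order-preserving injection $\iota$ from the constraints of $Q$ to the remaining rows, such that $U\mapsto J\cup\iota(U)$ is an isomorphism from the pivot graph of $Q$ onto the pivot graph of $P_1$. It takes the starting vertex to the initial vertex, and $t>0$ throughout.

(ii) The isomorphism preserves every strict comparison between two improving edges at a vertex, whether by reduced cost, by total gain or by steepness. Length in $P_1$ may be measured with or without the slack variables.

**Proof:** We first treat the ideal program with a good pattern.

(i) Let $J$ consist of (1) and the active gates, and let $\iota$ assign to each constraint of $Q$ its active copy. By Lemma 2.2.1, $z_U$ is a nondegenerate vertex of $P_1$ with basis $J\cup\iota(U)$. It has three kinds of edges.

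- Releasing (1) keeps $x/t$ fixed and increases $t$.
- Releasing a gate decreases $hz$, and so increases $t$. This follows from Lemma 2.1.1(iii), since in the coordinates $z$ only the right-hand sides have changed.
- Releasing $\iota(u)$ keeps the gates tight. By Lemma 2.1.1(ii), it is improving exactly when releasing $u$ is improving in $Q$.

An improving edge of $Q$ ends at a vertex $U'$, because the optimum is finite. The segment from $z_U$ to $z_{U'}$ lies in $\Omega$, so it is the corresponding edge of $P_1$. With Lemma 2.2.2 and (2), this proves (i).

(ii) Let $e$ be the direction of the edge of $Q$ that releases $u$, scaled so that the slack of $u$ grows at unit rate. The rates of change along the corresponding edge of $P_1$ are

$$\dot z=\eta\varphi(e),\qquad \dot t=-\frac{\kappa t^2}{\ell}\,\eta\,\gamma e,\qquad \dot x=t\dot z+z\dot t=t\eta\big(\varphi(e)+O(\kappa)\big).$$

The slack of $\iota(u)$ grows at rate $t\eta/\omega_u$. Here $\omega_u$ is $1+l(r)\delta$ for a defining row and $(1+l(r)\delta)(1+\eta\beta_i)$ for a test row. The reduced cost is therefore $(\kappa t/\ell)\,\omega_u\,\gamma e$. For small $\eta$ and $\delta$ all the $\omega_u$ are close to one, so strict comparisons of reduced costs are preserved.

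Strict comparisons of total gains are preserved for small $\delta$, by (2) and Lemma 2.1.1(ii).

For steepness, divide the $k$ columns that compute $W\xi$ by a large number $\Lambda$. This multiplies those variables by $\Lambda$ and affects nothing proved so far. The direction of the edge now has length

$$\Lambda t\eta\big(\|We\|+O(\kappa)+O(1/\Lambda)\big).$$

Up to a factor common to all edges at the vertex, its steepness is thus arbitrarily close to $\gamma e/\|We\|$.

The parameters are chosen in the order $\eta,M,\delta,\kappa,\Lambda$.

It remains to make the distribution admissible. Add to each absolute value, including the zeros, an independent variable uniform on $(0,\zeta)$, and let the $c_j$ be independent standard Gaussians. For a good pattern, everything established above amounts to the nonsingularity of finitely many linear systems and to finitely many strict inequalities between their solutions. This includes the $d$ initial steps. There are finitely many patterns, so all of it persists when $\zeta$ is small enough. □

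**Corollary 1:** Let a pivot rule be combinatorial, or be Dantzig's rule, greatest improvement or steepest edge. Suppose that with this rule the expected length of the Phase I of Section 1.2 is bounded by one polynomial in $n$ and $d$ for all admissible distributions. Then the rule needs polynomially many pivots on every regular program. For a randomized rule this refers to the expected number. For the last three rules it refers to programs on which no tie arises.

**Proof:** Take $\varepsilon=\frac12$. On the event of the theorem, the rule makes the same choices in $P_1$ as in $Q$. □

**Corollary 2:** For each of Dantzig's rule, Bland's rule, greatest improvement and steepest edge, there are admissible distributions with arbitrarily large $d$ and $n=O(d\log d)$ on which this Phase I takes $2^{\Omega(\sqrt d)}$ pivots with probability at least $1-1/d$.

**Proof:** For each rule there are simple $k$-polytopes with $O(k)$ facets on which it follows a uniquely determined path of length $2^{\Omega(k)}$. See [13], [6], [11] and [9], respectively, and the common treatment in [5]. Any level edges can be removed by a slight perturbation of the objective. Apply the theorem with $\varepsilon=1/(2N^2)$. □

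**Corollary 3:** Suppose that some pivot rule, however it is computed, gives this Phase I a polynomial expected length for all admissible distributions. Then the polynomial monotone Hirsch conjecture holds. That is, for a simple polytope and a generic objective, every vertex is joined to the optimum by an improving path whose length is polynomial in the number of facets.

**Proof:** With probability at least $\frac12$, the path taken in $P_1$ is the image of such a path. □

### 2.4 Conditioning on Feasibility

Theorem 1.1.1 uses only the symmetry of whole rows. In that larger class of distributions a simpler reduction is available, and it holds given feasibility.

Call a Phase I *conservative* if it starts at the intersection of the first $d$ hyperplanes, exchanges one row of the basis at each pivot, and never violates a constraint that it has once satisfied.

**Proposition 2.4.1:** Let $v\ne w$ be vertices of a simple $d$-polytope $Y$ with $N$ facets, and let $0<\varepsilon<1$. There is a distribution with $n=O(dN/\varepsilon)$ independent rows, each having a centrally symmetric density, with the following property. Given feasibility, with probability at least $1-\varepsilon$ every conservative Phase I needs at least $\operatorname{dist}_Y(v,w)$ pivots.

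**Proof:** Let the first $N$ hyperplanes be very small random perturbations of the facet hyperplanes of $Y$, beginning with those through $v$. We keep the name $Y$ for the perturbed polytope.

Choose $\gamma$ that is maximized only at $w$. Choose an interior point $p$ such that $\gamma p$ exceeds the value of $\gamma$ at every other vertex. Add $N'=\lceil3dN/\varepsilon\rceil$ hyperplanes

$$(\gamma+\zeta u_i)(x-p)=\zeta' u'_i ,$$

with $(u_i,u_i')$ uniform on $[-1,1]^{d+1}$. Take $\zeta$ small and then $\zeta'$ much smaller. Each new hyperplane then separates $w$ from the other vertices of $Y$. With probability at least $1-\varepsilon/3$, all vertices of the arrangement of new hyperplanes are interior to $Y$. Give every row a fair sign.

By Theorem 1.1.1, conditioning on feasibility leaves the law of the hyperplanes unchanged and makes $X$ a uniformly chosen cell. When the new vertices are interior to $Y$, each of the $L(N',d)$ new cells meets the interior of $Y$. Since $L(i-1,d)\ge(1-d/i)L(i,d)$, we get

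$$\operatorname{Prob}[X\subset Y]\ge\frac{L(N',d)}{L(N'+N,d)}\ge1-\frac{dN}{N'}\ge1-\frac\varepsilon3 .$$

Only one cell inside $Y$ contains a vertex of $Y$ other than $w$, and its probability is at most $1/N'\le\varepsilon/3$.

Outside these exceptional events, a conservative method stays in $Y$. It follows edges of $Y$ until it reaches $w$ or a new hyperplane. The new hyperplanes meet only those edges that end at $w$. □

Hence a polynomial bound for a conservative Phase I, given feasibility and valid for all such distributions, would imply the polynomial Hirsch conjecture (see [12]).

## 3. RANDOM KLEE–MINTY POLYTOPES AND PHASE II

### 3.0 Introduction

Let $T=n^{10}$ and $d\ge2$. Let $G(n,d)$ be the admissible distribution in which the entry in row $i$ and column $j$ of the tableau

$$\begin{pmatrix}A&b\\ c&\end{pmatrix}$$

is a centered Gaussian with standard deviation $T^{ij}$. We describe the feasibility set by means of a queue. About half of the customers who have the queue to themselves will double the length of the Simplex path.

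Matrices whose minors have the signs of their diagonal products come from the work of Lawrence and Weinberg [14]. The two extreme walks of Section 3.2 are versions of the top and bottom travels of Ramírez Alfonsín [15]. The doubling argument is that of Klee and Minty [13].

### 3.1 Bases and Walks

Put $a_{ij}=-A_{ij}$, $a_{i,d+1}=b_i$ and $a_{n+1,j}=c_j$. Write $a_{ij}=T^{ij}g_{ij}$ and $s_{ij}=\operatorname{sgn}a_{ij}$. With $x_{d+1}=1$, the slack of row $i$ is $\sum_ja_{ij}x_j$.

Let $\Gamma$ be the event that $n^{-3}\le|g_{ij}|\le n$ for all $i,j$. It has probability $1-O(1/n)$ and is independent of the signs. By Theorem 1.1.1, it is also independent of each of the three events named there. In the lemmas of this section we condition on $\Gamma$.

**Lemma 3.1.1:** Every minor of $(a_{ij})$ that avoids the empty corner equals its diagonal product times a factor in $[\frac12,\frac32]$.

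**Proof:** A permutation with $u$ inversions is a product of $u$ adjacent transpositions. There are thus at most $d^u$ such permutations, and each moves at most $2u$ indices. Removing an adjacent inversion raises the exponent of $T$ by at least one. Relative to the diagonal term, all other terms together are at most

$$\sum_{u\ge1}(dn^8/T)^u\le\sum_{u\ge1}n^{-u}\le\tfrac12 .\qquad □$$

**Definition:** A *walk* assigns to each time $i=0,\dots,n$ a state $(j,\sigma)$, consisting of a column and a sign. At row $i$, that is, between times $i-1$ and $i$, it does one of two things.

- It *stays* at $(j,\sigma)$. This is allowed only if $\sigma=s_{ij}$.
- It *steps* from $(j,\sigma)$ to $(j+1,\sigma')$, where $\sigma s_{ij}=-\sigma's_{i,j+1}$.

A walk is *complete* if it runs from column $1$ at time $0$ to the state $(d+1,+)$ at time $n$.

**Lemma 3.1.2:** Let $U=\{i_1<\dots<i_d\}$.

(i) $U$ is a feasible basis if and only if it is the set of steps of a complete walk.

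(ii) The reduced cost $y_j$ of row $i_j$ satisfies

$$\operatorname{sgn}y_j=\operatorname{sgn}(c_d)\,s_{i_j,j}\prod_{l>j}\big(-s_{i_l,l-1}\,s_{i_l,l}\big).\tag{3}$$

(iii) We have $|y_1|>\dots>|y_d|$. Hence Dantzig's rule and Bland's rule coincide.

**Proof:** We use Cramer's rule and Lemma 3.1.1. At the basic solution of $U$,

$$\sigma_j:=\operatorname{sgn}x_j=\prod_{l\ge j}\big(-s_{i_l,l}\,s_{i_l,l+1}\big).$$

Put $i_0=0$ and $i_{d+1}=n+1$. The slack of a row $i$ with $i_{j-1}<i<i_j$ has the sign $s_{ij}\sigma_j$. This gives (i).

Likewise, up to a factor in $[\frac13,3]$,

$$y_j=(-1)^{d-j}\,c_d\prod_{l>j}a_{i_l,l-1}\Big/\prod_{l\ge j}a_{i_l,l}.$$

This gives (ii). It also gives $|y_j/y_{j+1}|\ge\frac19|a_{i_{j+1},j}/a_{i_j,j}|\ge T/(9n^4)>1$. □

### 3.2 The Feasibility Set as a Queue

The *upper walk* is constructed backward from $(d+1,+)$ at time $n$, staying whenever it may. So that it is always defined, we adjoin columns $0,-1,\dots$ of independent fair signs. Let $S$ be its set of steps. Each decision reads a new sign, so $S$ is a uniformly random subset of $\{1,\dots,n\}$. By construction:

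$$\text{if the upper walk is in column } j\text{ at time } i-1,\text{ its sign is } s_{ij}.\tag{4}$$

The *lower walk* is constructed forward from $(1,s_{11})$ at time $0$, also staying whenever it may.

**Lemma 3.2.1:** $X$ is nonempty if and only if $|S|\le d$. In that case every complete walk lies, at each time, in a column between those of the lower and upper walks. Whenever these two columns agree, all these walks are in the same state.

**Proof:** We claim that at each time a complete walk is either in the state of the upper walk or in a smaller column. We use backward induction. From a common state, if the upper walk steps, the other walk must step with it. From a smaller column, the two walks can meet only if the upper walk steps and the other stays, and then both have the sign $s_{ij}$.

The same argument applies forward, from time $1$ on, to any walk that starts in a column $\ge1$. Such a walk is either in the state of the lower walk or in a larger column. If $|S|\le d$, this includes the upper walk. At time $0$, equality of states follows from (4).

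If $X$ is nonempty, it has a vertex, and so $|S|\le d$. Both events are determined by the signs, and both have probability $2^{-n}L(n,d)$. Hence they coincide. □

Assume $|S|\le d$. Let $D_i$ be the column of the upper walk minus that of the lower walk at time $i$. Then $D_0=d-|S|$.

If $D_{i-1}=0$, the lower walk stays at row $i$, by (4). If $D_{i-1}>0$, its decision depends on a sign that the upper walk has not read. Hence, given the upper walk,

$$D_i=D_{i-1}+[\,i\in S\,]-\chi_i\,[\,D_{i-1}>0\,],$$

where brackets denote indicators and the $\chi_i$ are independent fair bits. Thus $D$ is the length of a single-server queue. Customers arrive at the times in $S$, and the service times are geometric with mean $2$.

If $D_n=0$, then $X$ is bounded. Indeed, the computation of Lemma 3.1.2(i), applied to the first $d$ columns, turns an extreme ray into a walk from column $1$ to column $d$. The lower walk would then end in a column $\le d$.

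**Definition:** A *switch* is a busy period with one customer. That is, it is a pair $p<q$ with

$$D_{p-1}=D_q=0,\qquad D_p=\dots=D_{q-1}=1,\qquad S\cap[p,q]=\{p\}.$$

Its *level* $j$ is the common column at time $p-1$. It is *reversing* if $j\ge2$ and $s_{p,j-1}s_{pj}\ne s_{q,j-1}s_{qj}$. Let $R$ be the number of reversing switches.

**Lemma 3.2.2:** For a switch of level $j$, every feasible basis has $i_j\in\{p,q\}$ and no other element in $[p,q]$. Exchanging $p$ and $q$ preserves feasibility. Given the two extreme walks, the switches of level at least $2$ are reversing independently, each with probability $\frac12$.

**Proof:** All complete walks share their states at times $p-1$ and $q$, in columns $j$ and $j+1$. Each therefore steps exactly once in $[p,q]$. The upper walk steps at $p$ and the lower walk at $q$. Either portion may be substituted into any complete walk.

Suppose that a complete walk steps at row $i$, with $p<i<q$. Its sign before the step is $s_{ij}$, since the lower walk stays at $i$. Its sign afterwards is thus $-s_{i,j+1}$. The upper walk is then in the same column with sign $s_{i,j+1}$, contrary to the claim in the proof of Lemma 3.2.1.

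Finally, neither extreme walk reads $s_{p,j-1}$ or $s_{q,j-1}$. □

**Lemma 3.2.3:** For $\rho>2$ there is $a>0$ such that, for all $n\ge\rho d$,

$$\operatorname{Prob}[\,R<3ad\mid X\ne\emptyset\,]\le e^{-\Omega(d)} .$$

**Proof:** All constants depend only on $\rho$. Fix $0<\nu<\frac14$ with $2(\nu+\frac14)<\rho/4$. Since $\binom n{d-u}\le(\rho-1)^{-u}\binom nd$, we have $D_0\le\nu d$ except with probability $e^{-\Omega(d)}$.

Fix such a value of $D_0$, and put $s=d-D_0$. The set $S$ is distributed as a sequence of independent arrivals of probability $\alpha=s/n\le1/\rho$, conditioned on having $s$ arrivals by time $n$. This condition has probability $\Omega(d^{-1/2})$. It therefore suffices to consider the unconditioned queue, continued for all time. We show that $\Omega(d)$ of its first $s-1$ arrivals form switches, except with probability $e^{-\Omega(d)}$.

The interarrival times dominate geometric variables of mean $\rho$, and the service times have mean $2$. Chernoff's bound has two consequences, uniformly in $\alpha$.

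First, by the choice of $\nu$, the queue becomes empty within the first $\lceil d/4\rceil$ arrivals, except with probability $e^{-\Omega(d)}$.

Second, a later busy period has more than $u$ customers with probability $e^{-\Omega(u)}$, since this requires a sum of $u$ service times to be at least a sum of $u$ interarrival times.

The later busy periods are independent and identically distributed. So for some $a'>0$, the first $\lfloor a'd\rfloor$ of them contain at most $d/4$ customers, except with probability $e^{-\Omega(d)}$. Each is a switch with probability at least $\frac12(1-\alpha)\ge\frac14$. Chernoff's bound and Lemma 3.2.2 complete the proof. □

### 3.3 The Number of Pivots

Let $j_1<\dots<j_R$ be the levels of the reversing switches. "The rule" means Dantzig's or Bland's.

**Lemma 3.3.1:** Suppose that $P$ has an optimal solution and that $R\ge1$.

(i) For $1\le u\le R$, the rule needs at least $2^{R-u}$ pivots from all but a fraction $2^{-u}$ of the vertices.

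(ii) If $X$ is bounded, then from every vertex at least one of the objectives $c$ and $-c$ needs at least $2^{R-1}$ pivots.

**Proof:** By Lemma 3.2.2, the two rows exchanged in a pivot lie both below, both within, or both above any given switch. Call a basis *$k$-fresh* if $y_1,\dots,y_{j_k}$ are all positive, and *$k$-settled* if they are all negative.

We claim that the rule needs at least $2^k-1$ pivots to pass from a $k$-fresh basis to a $k$-settled one. For $k=0$ there is nothing to prove. From a $k$-fresh basis, the rule first works below switch $k$ until $y_1,\dots,y_{j_k-1}$ are all negative. By induction this takes at least $2^{k-1}-1$ pivots, and by (3) $y_{j_k}$ remains positive meanwhile. The rule then exchanges the two rows of switch $k$. Since the switch is reversing, (3) shows that $y_1,\dots,y_{j_k-1}$ all become positive. At least $2^{k-1}-1$ further pivots follow, and the claim is proved.

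The last part of this argument applies whenever the rule exchanges the rows of switch $k$. So any run that contains this exchange has at least $2^{k-1}$ pivots.

(i) By Lemma 3.2.2, exactly a fraction $2^{-u}$ of the vertices agree with the optimum on the last $u$ reversing switches. From any other vertex, one of these switches must be exchanged.

(ii) We may assume that neither run exchanges switch $R$. Its row is then the same at the maximizer and at the minimizer of $cx$, but the reduced cost of this row for $c$ has opposite signs at the two vertices. By (3), one of the runs contains a pivot that changes the product over $l>j_R$. This pivot occurs above switch $R$. For the objective of that run, the basis is therefore $R$-settled before the pivot and $R$-fresh after it. The claim now applies. □

**Theorem 3.3.1:** Let $\rho>2$. There is $a>0$ such that the following hold for $G(n,d)$ with $n\ge\rho d$, under Dantzig's or Bland's rule.

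(i) Given that $P$ has an optimal solution, with probability $1-O(1/d)$ Phase II needs at least $2^{ad}$ pivots from all but a fraction $2^{-ad}$ of the vertices of $X$.

(ii) Let the starting vertex be chosen by any procedure that does not use $c$. Given that $X$ is a nonempty polytope, Phase II needs at least $2^{ad}$ pivots with probability at least $\frac12-O(1/d)$.

**Proof:** By Theorem 1.1.1, both conditioning events have probability bounded away from zero given feasibility. So under either condition, with probability $1-O(1/d)$, the event $\Gamma$ holds and $R\ge3ad$.

For (i), apply Lemma 3.3.1(i) with $u=\lceil ad\rceil$.

For (ii), note that replacing $c$ by $-c$ preserves the distribution, the event $\Gamma$, the number $R$ and the starting vertex. Then apply Lemma 3.3.1(ii). □

Adler and Berenguer found that the expected face numbers of $X$ tend to those of a cube. For $G(n,d)$ the set $X$ is itself a cube when $n$ is large, and a hard one.

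**Corollary:** Let $d\to\infty$ and $n/d^2\to\infty$. Given feasibility, with probability tending to one, $X$ is a combinatorial $d$-cube on which the rule needs at least $2^{(1/2-o(1))d}$ pivots from almost every vertex.

**Proof:** We have $|S|=d$ with probability $1-O(d/n)$. The gap from a given arrival to the next one, or to $n+1$, is at most $v$ with probability at most $vd/n$. So every service time is shorter than the following gap, except with probability at most $2d^2/n$. There are then $d$ switches and $D_n=0$. By Lemma 3.2.2, $X$ is a cube and $R=(\frac12+o(1))d$ in probability. Apply Lemma 3.3.1(i) with $u=\lceil\sqrt d\,\rceil$. □

The quadratic bounds of [3], [4] and [16] are averages over all instances, solvable or not. We now show that an exponential lower bound also holds without conditioning.

**Theorem 3.3.2:** There are constants $C$ and $\theta>1$ with the following property. For every large $d$ there is an $n\le Cd$ such that, on $G(n,d)$, the unconditional expected length of Phase II under Dantzig's or Bland's rule is at least $\theta^d$. This holds for every choice of the starting vertex that does not use $c$.

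**Proof:** Let $F_n$ be the event that $|S|=d$ and $D_n=0$, and let $Z$ be the number of switches. On $F_n\cap\Gamma$ the set $X$ is a polytope. By Lemmas 3.3.1(ii) and 3.2.2, the expected number of pivots is at least

$$\tfrac14\operatorname{Prob}[\Gamma]\;\mathrm E\big[2^R-1;\,F_n\big]\ \ge\ \tfrac14\operatorname{Prob}[\Gamma]\big(\tfrac23e_n-1\big),\qquad e_n=\mathrm E\big[(3/2)^Z;\,F_n\big].$$

Every set $S$ has probability $2^{-n}$. So $e_n$ may be computed in a queue that starts empty and has arrival probability $\frac12$. There, service times and interarrival times have the same law, and hence every busy period is finite with probability one.

Let $\pi_u>0$ be the probability that a busy period has $u$ customers. Put $w_1=\frac32\pi_1$ and $w_u=\pi_u$ for $u\ge2$. Let $V_d$ be the expectation of $(3/2)^Z$ on the event that a busy period ends with customer $d$, where $Z$ counts the switches up to that moment. Then

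$$V_0=1,\qquad V_d=\sum_{u=1}^d w_uV_{d-u}.$$

Since $\sum_uw_u>1$, there are $u_0$ and $\theta_0>1$ with $\sum_{u\le u_0}w_u\theta_0^{-u}=1$. All $V_d$ are positive, so induction gives $V_d=\Omega(\theta_0^d)$.

Customer $d$ leaves no later than a sum of $2d$ independent geometric variables of mean $2$. For large $C$, this sum exceeds $Cd$ with probability at most $(2/3)^d$. Hence

$$\sum_{d<n\le Cd}e_n\ge V_d-1 .$$

One of these terms is $\Omega(\theta_0^d/d)$, and any $\theta$ with $1<\theta<\theta_0$ will do. □

## 4. FINAL REMARKS

The assumptions of [2] fix the expected size of the feasibility set, and they suffice for the lexicographic parametric method. We have shown that they do not suffice for the ordinary two-phase method with its classical rules. Several questions remain.

(1) Is the expected diameter of $X$ polynomial for every admissible distribution? Our reductions concern the paths of Phase I and do not decide this.

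(2) Are steepest edge, greatest improvement or the random edge rule polynomial on average in Phase II? Theorem 2.3.1 covers these rules only in Phase I, and Section 3 covers only the rules of Dantzig and Bland.

(3) Does Theorem 2.3.1 have a version conditioned on feasibility? Proposition 2.4.1 provides a substitute only when the entries within a row may be dependent.

(4) What happens when all coefficients are identically distributed? Our constructions use entries of very different magnitudes and say nothing about this case.
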